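# Poisson statistics for weakly dissipative random Liouvillians: flat complex spacing ratios without integrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local spectral correlations of Lindblad operators built from an $N\times N$ GUE Hamiltonian and a fixed number of complex Ginibre jump operators, as $N\to\infty$. This ensemble is a standard model of dissipative quantum chaos. We prove that its complex spacing ratios nevertheless have the flat distribution attributed to integrable systems when the effective coupling satisfies $g_{\rm eff}\gg N^{-3/4}$ and $g_{\rm eff}^2\sqrt N\log N\le 3\pi^{3/2}/8$. More precisely, when $g_{\rm eff}^2\sqrt N\log N$ has a finite limit, we attach an explicit number $\vartheta$ to each point of the spectral band with nonzero frequency. Wherever $\vartheta<1$, the eigenvalues converge locally to a Poisson process, each eigenoperator has weight $1-\vartheta$ on a single mode of the no-jump dynamics, and its condition number tends to $1/(1-\vartheta)$. The region $\vartheta\ge1$ is not treated.

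**Keywords:** random Liouvillian, complex spacing ratio, Poisson statistics, quantum chaos, Weingarten calculus.

## 1 Introduction

### 1.1 Background and motivation

Open quantum systems are commonly classified by the correlations of their complex eigenvalues. Following Grobe, Haake, and Sommers [1], Poisson statistics are read as a sign of integrability and Ginibre statistics as a sign of chaos. The thesis of Sá [2] and the accompanying papers [3, 4] provide both a convenient test and a reference model. The test is the complex spacing ratio, whose distribution is flat for a Poisson process. The model is a Liouvillian with a random Hamiltonian and $r$ random jump operators.

In Ref. [2] the test is applied to the model at strong dissipation, where Ginibre statistics are found. At other couplings the model is taken to be chaotic because its ingredients are random. This premise matters for one of the conclusions. The steady state is found numerically to have Poisson statistics for $g_{\rm eff}\ll N^{-1/2}$, and this is interpreted as an integrable steady state of a chaotic Liouvillian.

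### 1.2 Objectives

The question we address is:

*Does the random Liouvillian pass the spacing-ratio test at the couplings where its steady state is Poissonian, and if not, up to which coupling does it fail?*

We show that it fails, and that it keeps failing up to $g_{\rm eff}\sim N^{-1/4}(\log N)^{-1/2}$, far beyond the crossover of the steady state. At that coupling the norm of the jump term exceeds the level spacing by a factor $N^{1-o(1)}$, so perturbation bounds based on norms do not apply.

### 1.3 Outline

Section 2 reviews related work, and Section 3 states the results. The proofs treat in turn the spectrum of the no-jump dynamics (Section 4), its resolvent (Section 5), and the jumps (Section 6). We conclude in Section 7.

## 2 State of the art and methods

The spectral support and the gap of random Liouvillians were studied in Refs. [3, 5, 6]; see Ref. [7] for a recent review. For their local correlations at a fixed number of channels, we know only of numerical results.

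Several works point to Poisson statistics without integrability. Naves, Kvorning, and Larson [8] find numerically that the purely Hamiltonian generator with a GUE Hamiltonian has one-dimensional Poisson spacings. They also announce preliminary results on two-dimensional Poisson statistics in chaotic Lindbladians, deferring the demonstration. The mechanism at zero dissipation is that of the Poisson limit theorem for tensor products of Haar unitaries [9]. Wang, Zhu, Zhang, and Poletti [10] observe Poisson statistics in Lindbladians whose jump term is triangular, so that it leaves the spectrum unchanged. A passage from one- to two-dimensional Poisson statistics was seen in a nonhermitian spin chain [11]. For the nonhermitian Rosenzweig–Porter model, De Tomasi and Khaymovich [12] derive localization from a cavity equation, which contains a logarithmic resonance sum like the one below.

Here the jump term is not triangular, and the $N^4$ entries of the Liouvillian depend on only $O(N^2)$ random variables. The unperturbed operator is itself nonnormal, with $N^2$ eigenvalues determined by $N$ numbers. Neither independence of entries nor independence of levels is available.

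We use the Schur decomposition, as in the theory of weakly nonhermitian matrices [13], and the eigenvector recursion of Chalker and Mehlig [14]. For the jumps we bound high powers by Weingarten calculus [15, 16], as was done for the single ring theorem in Ref. [17]. The estimates of diagrams borrow ideas from graph sums [18] and tensor flattenings [19]. The main new tool is Lemma 6, which gives the Hilbert–Schmidt growth rate, with no exponential loss, when the randomness is a single conjugation $U\otimes\bar U$.

## 3 Definitions and overview

Fix $r\ge1$ and set $M=rN$. Let $H$ be hermitian with density proportional to $e^{-N\operatorname{Tr}H^2/2}$. Independently, let $W_1,\dots,W_r$ have independent centered complex Gaussian entries of variance $1/M$. Stack them into an $M\times N$ matrix $W$ and put $\Gamma=W^\dagger W$. The Liouvillian is

$$
\mathcal L\rho=-i[H,\rho]+\gamma\Big(\sum_{\ell=1}^rW_\ell\rho W_\ell^\dagger-\tfrac12\{\Gamma,\rho\}\Big),\qquad \gamma=\sqrt r\,g_{\rm eff}^2>0. \tag{1}
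$$

This is the $\beta=2$ ensemble of Ref. [2] divided by $\sqrt N$, except that we have not made the $W_\ell$ traceless. The difference is immaterial. Adding $c_\ell\mathbb 1$ to $W_\ell$ is equivalent to adding $\frac{i\gamma}2(\bar c_\ell W_\ell-c_\ell W_\ell^\dagger)$ to $H$. Here $c_\ell$ is of order $1/N$, so this shift has Hilbert–Schmidt norm of order $\gamma N^{-1/2}$ and changes the law of $H$ by $O(\gamma)$ in total variation. All our statements about $\mathcal L$ alone therefore hold in both conventions.

We separate the recycling term $\mathcal J\rho=\sum_\ell W_\ell\rho W_\ell^\dagger$ by writing

$$
\mathcal L=\mathcal L_0+\gamma\mathcal J,\qquad \mathcal L_0\rho=-i(K\rho-\rho K^\dagger)-\gamma\rho,\qquad K=H-\tfrac{i\gamma}2(\Gamma-\mathbb 1).
$$

Let $\kappa_j$ be the eigenvalues of $K$ and $\psi_j$ its unit right eigenvectors. The no-jump operator $\mathcal L_0$ has eigenoperators $\psi_j\psi_k^\dagger$ and eigenvalues $\Lambda_{jk}=-\gamma-i(\kappa_j-\bar\kappa_k)$. We denote the eigenvalues of $\mathcal L$ by $\Lambda_\alpha$, and its right and left eigenoperators by $\rho_\alpha$ and $\tilde\rho_\alpha$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$.

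The spread of the decay rates will be $\sigma=\gamma/\sqrt{2M}=g_{\rm eff}^2/\sqrt{2N}$. **Throughout, we assume that**

$$
g_{\rm eff}^2\sqrt N\log N\to\tau\in[0,\infty),\qquad N^2\sigma\to s\in[0,\infty]. \tag{2}
$$

Thus $s=\infty$ means $g_{\rm eff}\gg N^{-3/4}$.

Let $\varrho_{\rm W}$ be the semicircle density on $[-2,2]$, let $\varrho_{\rm I}=\varrho_{\rm W}*\varrho_{\rm W}$, and let $\phi$ be the standard normal density. Fix a frequency $0<|\omega|<4$ and a number $\xi\in\mathbb R$, with $\xi=0$ if $s<\infty$. We examine the spectrum near

$$\Lambda_*=-\gamma+\sigma\xi+i\omega .$$

The local scale $\delta$ and the limiting intensity $\nu$ on $\mathbb C=\mathbb R^2$ are

$$
(\delta,\nu)=\begin{cases}\big(\sqrt\sigma/N,\ \ \phi(\xi)\varrho_{\rm I}(\omega)\,{\rm Leb}_{\mathbb R^2}\big),&s=\infty,\\[2pt] \big(N^{-2},\ \ \mathcal N(0,s^2)\otimes\varrho_{\rm I}(\omega)\,{\rm Leb}_{\mathbb R}\big),&s<\infty.\end{cases}
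$$

The parameter that controls the problem is

$$
\vartheta=\sqrt\pi\,\tau\,\varrho_{\rm I}(\omega)\,e^{-\xi^2/2}. \tag{3}
$$

**Theorem 1 (eigenvalues).** *If $\vartheta<1$, the point process $\{(\Lambda_\alpha-\Lambda_*)/\delta\}$ converges in distribution, in the vague topology, to the Poisson process of intensity $\nu$.*

**Theorem 2 (eigenoperators).** *Let $\vartheta<1$ and fix $b>0$. With probability tending to one, all eigenvalues with $|\Lambda_\alpha-\Lambda_*|\le b\delta$ are simple. They can be matched to distinct pairs $(j,k)$ so that, in probability and uniformly over these eigenvalues,*

$$
\frac{\Lambda_\alpha-\Lambda_{jk}}\delta\to0,\qquad
\frac{|\langle\psi_j\psi_k^\dagger,\rho_\alpha\rangle|^2}{\|\rho_\alpha\|_2^2}\to1-\vartheta,\qquad
\frac{\|\tilde\rho_\alpha\|_2\|\rho_\alpha\|_2}{|\langle\tilde\rho_\alpha,\rho_\alpha\rangle|}\to\frac1{1-\vartheta}.
$$

The complex spacing ratio is $z_\alpha=(\Lambda_\alpha^{\rm NN}-\Lambda_\alpha)/(\Lambda_\alpha^{\rm NNN}-\Lambda_\alpha)$, formed from the nearest and next-to-nearest neighbors. If it is ambiguous, we give it any value in the closed unit disk.

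**Theorem 3 (spacing ratios).** *If $s=\infty$ and $\tau\le\tau_c=3\pi^{3/2}/8\approx2.09$, the empirical distribution of the $N^2$ triples*

$$\big((\operatorname{Re}\Lambda_\alpha+\gamma)/\sigma,\ \operatorname{Im}\Lambda_\alpha,\ z_\alpha\big)$$

*converges weakly, in probability, to the product of $\phi$, $\varrho_{\rm I}$, and the uniform law on the unit disk. If $s=0$, the empirical distribution of the $z_\alpha$ converges in the same sense to the uniform law on $[-1,1]$.*

The value of $\vartheta$ has a simple meaning. A typical matrix element of $\gamma\mathcal J$ has variance $\gamma^2/(rN^2)$, and $\vartheta$ is this variance times $\sum|\Lambda_{jk}-\Lambda_*|^{-2}$. In two dimensions the sum receives equal contributions from all scales between $\delta$ and $\sigma$, which produces the logarithm. We shall see that the $n$th order in $\mathcal J$ adds $\vartheta^n$ to the squared norm of an eigenoperator.

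Below, $L=\log N$, and $C$ denotes constants independent of $N$. We write "whp" for "with probability tending to one", and $O_P$, $o_P$ for orders in probability. By Eq. (2), for large $N$,

$$
N\sigma=O(1/L),\qquad\gamma\le N^{-1/2},\qquad\delta\le N^{-3/2},\qquad\epsilon^2:=\frac{\gamma^2}{rN^2\delta^2}=O(1/L). \tag{4}
$$

Indeed, $\epsilon^2=2N\sigma$ if $s=\infty$, and $\epsilon^2=O(1/N)$ otherwise. In both cases $\epsilon^2L\to\sqrt2\,\tau$.

## 4 Theoretical analysis I. The no-jump spectrum

In this section we replace the eigenvalues of $K$ by a determinantal process (Section 4.1) and deduce the statistics of the $\Lambda_{jk}$ (Section 4.2).

### 4.1 A determinantal approximation

Label the $\kappa_j$ in uniformly random order and take the Schur form $K=V(\operatorname{diag}\kappa+T)V^\dagger$, with $T$ strictly upper triangular and with random phases for the columns of $V$. Put $\Gamma'=V^\dagger\Gamma V$ and $y_j=\Gamma'_{jj}$. Taking the antihermitian part of $K$ gives

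$$
\kappa_j=x_j+i\sigma\zeta_j,\qquad\zeta_j=\sqrt{M/2}\,(1-y_j),\qquad T_{jk}=-i\gamma\Gamma'_{jk}\quad(j<k),
$$

with $x_j$ real. Also $\operatorname{Tr}H^2=\sum x_j^2+\gamma^2S/4$, where $S=\operatorname{Tr}\Gamma^2-\sum y_j^2$. Including the Schur Jacobian, the density of $(x,\Gamma')$ is proportional to

$$
\prod_{j<k}|\kappa_j-\kappa_k|^2\;e^{-N\sum x_j^2/2}\;P_{\rm Wishart}(\Gamma')\;e^{-aS},\qquad a=N\gamma^2/8\to0.
$$

Let $\mathbb P$ be the law of $K$, and let $\tilde{\mathbb P}$ be the law obtained by dropping $e^{-aS}$. The labels remain exchangeable, since $S$ does not depend on their order.

A Wishart matrix has the form $\Gamma'_{jk}=\sqrt{y_jy_k}\langle\mathbf u_j,\mathbf u_k\rangle$, with independent Gamma variables $y_j$ and independent uniform unit vectors $\mathbf u_j\in\mathbb C^M$. Hence, under $\tilde{\mathbb P}$, the $\mathbf u_j$ are independent and uniform given the eigenvalues, whose law is proportional to $\prod_{j<k}|\kappa_j-\kappa_k|^2\prod_j\mu(d\kappa_j)$. Under $\mu$, the variable $x\sim\mathcal N(0,1/N)$ is independent of $y$, which has density proportional to $y^{M-1}e^{-My}$. The corresponding density $q_N$ of $\zeta$ is log-concave and converges uniformly to $q(\zeta)=e^{-\zeta^2}/\sqrt\pi$. In particular, $q_N\le Ce^{-5|\zeta|}$ for large $N$.

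We use three standard properties of the GUE kernel $\mathsf K_N$ [20]:

- $\mathsf K_N(x,x)\le CN$.
- $\mathsf K_N(x,x)/N\to\varrho_{\rm W}(x)$ in $L^1$, and locally uniformly away from $\pm2$.
- $\mathsf K_N(x,x')=o(N)$ uniformly when $|x-x'|$ is bounded below.

**Lemma 1.** *For large $N$, the $m$-point correlation measures $R_m$ of the $\kappa_j$ under $\tilde{\mathbb P}$ have the following properties.*

*(a) $R_m\le R_1^{\otimes m}$ and $R_1\le2\mathsf K_N(x,x)e^{|\zeta|}q_N(\zeta)\,dx\,d\zeta$.*

*(b) The density of $N^{-m}R_m$ converges to $\prod_i\varrho_{\rm W}(x_i)q(\zeta_i)$, locally uniformly where the $x_i$ are distinct and different from $\pm2$.*

*(c) For $k=1,2$ and all $m$,*

$$
R_{k+m}(d\kappa,du)\le R_k(d\kappa)\prod_{i=1}^mC\min_{j\le k}\min\{1,N^2|u_i-\kappa_j|^2\}\,R_1(du_i).
$$

*Proof.* Let $\mathbf h=(h_0,\dots,h_{N-1})$ be the vector of orthonormal Hermite polynomials for $\mathcal N(0,1/N)$. Since $h_n'=\sqrt{nN}\,h_{n-1}$, we have $\mathbf h(\kappa+u)=e^{uD}\mathbf h(\kappa)$ for a matrix $D$ with $\|D\|\le N$. The Gram matrix for $\mu$ is therefore

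$$
\Theta=\int\mathbf h\mathbf h^\dagger d\mu=\int e^{i\sigma\zeta D}e^{-i\sigma\zeta D^\dagger}q_N(\zeta)\,d\zeta,
$$

and $\|\Theta-\mathbb 1\|\to0$ because $N\sigma\to0$.

The density of $R_m$ with respect to $\mu^{\otimes m}$ is the Gram determinant of the vectors $\Theta^{-1/2}e^{i\sigma\zeta_iD}\mathbf h(x_i)$. Hadamard's inequality and comparison with $\mathbf h(x_i)$ give (a) and (b). For (c), write the Gram determinant as the product of the squared distances of each vector from the span of the preceding ones, and use

$$\|\mathbf h(\kappa)-\mathbf h(u)\|\le(e^{N|u-\kappa|}-1)\|\mathbf h(u)\|.\qquad\blacksquare$$

**Lemma 2.** *The total variation distance between $\mathbb P$ and $\tilde{\mathbb P}$ tends to zero.*

*Proof.* By Jensen's inequality, the relative entropy $\mathrm{KL}$ of $\mathbb P$ with respect to $\tilde{\mathbb P}$ is at most $a(\tilde{\mathbb E}S-\mathbb ES)$.

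The Vandermonde factor is invariant under a common shift of the $y_j$. Integration by parts in that direction gives $\tilde{\mathbb E}\sum y_j^{-1}=NM/(M-1)\ge N$. Lemma 1(a) and Hölder's inequality give $\tilde{\mathbb E}\sum(y_j-1)^2/y_j\le C$. Since $y=2-y^{-1}+(y-1)^2/y$, we obtain $\tilde{\mathbb E}\sum y_j\le N+C$. Using $R_2\le R_1^{\otimes2}$,

$$\tilde{\mathbb E}S=M^{-1}\,\tilde{\mathbb E}\sum_{j\ne k}y_jy_k\le N^2/M+C.$$

Under $\mathbb P$, we have $\mathbb E\operatorname{Tr}\Gamma=N$ and $\mathbb E\operatorname{Tr}\Gamma^2=N+N^2/M$. Thus $\mathbb ES=N^2/M-\mathbb E\sum(y_j-1)^2$.

Let $S'=\sum\min\{(y_j-1)^2,16\}$. This truncation changes the last expectation by $o(1)$, because $0\le y_j\le\|W\|^2$ and $\|W\|$ has Gaussian concentration around $1+r^{-1/2}\le2$. The entropy inequality and Lemma 1(a) give

$$
\mathbb ES'\le\mathrm{KL}+\log\tilde{\mathbb E}e^{S'}\le\mathrm{KL}+C\int(y-1)^2dR_1\le\mathrm{KL}+C.
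$$

Hence $\mathrm{KL}\le a(C+\mathrm{KL})$, so $\mathrm{KL}\to0$. Pinsker's inequality completes the proof. ∎

Until the end of Section 5 we compute under $\tilde{\mathbb P}$. All statements in probability transfer to $\mathbb P$ by Lemma 2.

### 4.2 Statistics of the pair spectrum

The rescaled no-jump eigenvalues are

$$
\lambda_{jk}=\lambda(\kappa_j,\kappa_k)=\frac{\Lambda_{jk}-\Lambda_*}\delta=\frac{\sigma(\zeta_j+\zeta_k-\xi)-i(x_j-x_k+\omega)}\delta.
$$

By Lemma 1(a), for $u\ge1$, uniformly in $\kappa$ and with the arguments in either order,

$$
R_1\{\kappa':|\lambda(\kappa,\kappa')|\le u\}\le CNu\delta\min\{1,u\delta/\sigma\}\le Cu^2/N. \tag{5}
$$

Set $\Xi=L^{200}$. A pair $(j,k)$ is called *near* if $|\lambda_{jk}|\le\Xi$, and *far* otherwise.

**Lemma 3.** *The process $\{\lambda_{jk}\}$ converges to the Poisson process of intensity $\nu$. Moreover, $\Phi=\sum_{\rm far}|\lambda_{jk}|^{-2}$ satisfies $\Phi=O_P(L)$ and $\epsilon^2\Phi\to\vartheta$ in probability.*

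*Proof.* Pairs with $j=k$ can be ignored in both claims, since $|\lambda_{jj}|\ge|\omega|/\delta$.

Let $I$ be a finite union of bounded rectangles with $\nu(\partial I)=0$. The $m$th factorial moment of the number of points in $I$ is a sum over $m$ distinct ordered pairs, which we view as the edges of a graph on the labels. For large $N$, $(j,k)$ and $(k,j)$ cannot both occur. Integrating along a spanning tree with Eq. (5), a component with $n$ vertices contributes $O(N^{2-n})$. Only graphs with $m$ disjoint edges survive.

For each such edge, change variables from $(\kappa,\kappa')$ to $(x,\zeta,\lambda)$ if $s=\infty$, and to $(x,\zeta,\zeta',\operatorname{Im}\lambda)$ otherwise. The Jacobian is $N^{-2}$. Lemma 1(b) gives convergence almost everywhere, and Lemma 1(a) gives majorants that converge in $L^1$. Since $q*q=\phi$, the moment tends to $\nu(I)^m$. Kallenberg's criterion [21] then gives the first claim.

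Equation (5) and $R_1(\mathbb C)=N$ give $\tilde{\mathbb E}\Phi\le CL$, which settles the case $\tau=0$. If $\tau>0$, then $s=\infty$ and $\sigma/\delta=N^{1/2+o(1)}$. The same change of variables shows that the images of $R_2$ and $R_1^{\otimes2}$ under $\lambda$ both have density $\phi(\xi)\varrho_{\rm I}(\omega)+o(1)$, uniformly on $|\lambda|\le\sigma/(\delta L)$. By the first bound in Eq. (5), larger $|\lambda|$ contribute $O(\log L)$. For both measures, therefore,

$$\int_{|\lambda|>\Xi}|\lambda|^{-2}=\big(\pi\phi(\xi)\varrho_{\rm I}(\omega)+o(1)\big)L.$$

In $\tilde{\mathbb E}\Phi^2$, disjoint pairs contribute at most the square of this integral. Pairs sharing one label contribute $O(L^2/N)$, and pairs sharing both contribute $O(1)$. Hence $\Phi/L\to\pi\phi(\xi)\varrho_{\rm I}(\omega)$ in probability. Multiplying by $\epsilon^2L\to\sqrt2\,\tau$ gives Eq. (3). ∎

## 5 Theoretical analysis II. The no-jump resolvent

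Because $K$ is not normal, Lemma 3 does not yet control the resolvent of $\mathcal L_0$. We show that the eigenvectors of $K$ are orthogonal on average (Section 5.1) and then collect the bounds we need (Section 5.2).

### 5.1 Eigenvector overlaps

Write the spectral projections of $K$ as $P_j=p_j\psi_j\tilde\psi_j^\dagger$, with $\|\tilde\psi_j\|=1$ and $p_j\ge1$. Set

$$t=6\sigma\sqrt L,\qquad c_{jk}=\min\{1,t/|\kappa_j-\kappa_k|\},\qquad c_{jj}=1.$$

Note that $Nt\to0$. Let $\Omega$ be the event that

1. $\|\Gamma\|\le5$ and $\max_j|y_j-1|\le N^{-1/3}$;
2. every interval of length $1/N$ contains at most $2L$ of the $x_j$;
3. $|\langle\psi_j,\psi_k\rangle|\le c_{jk}$ and $|\langle\tilde\psi_j,\tilde\psi_k\rangle|\le c_{jk}$ for all $j,k$.

On $\Omega$, the second condition implies

$$\max_j\sum_kc_{jk}\le CL^2. \tag{6}$$

Define $d_j=p_j^2\sum_kc_{jk}^2\ge1$ on $\Omega$, and $d_j=1$ off $\Omega$.

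**Lemma 4.** *The event $\Omega$ holds whp, and $\sum_jd_j^{5/4}=O_P(N)$. Moreover, for fixed $b$,*

$$
\sum_{\rm far}\frac{(d_jd_k)^{5/4}-1}{|\lambda_{jk}|^2}=o_P(L),\qquad
\sum_{\rm near}\frac{d_jd_k}{(1+|\lambda_{jk}|)^2}=O_P(\log L),\qquad
\sum_{|\lambda_{jk}|\le b}(d_jd_k-1)=o_P(1). \tag{7}
$$

*Proof.* The bound on $\|\Gamma\|$ holds whp under $\mathbb P$, and the bound on the $y_j$ follows from Lemma 1(a). That lemma also bounds by $NC^m/m!$ the probability that some interval of the grid $\mathbb Z/N$ contains $m$ points. Taking $m=\lceil L\rceil$ gives the second condition.

The Schur form gives $|\langle\psi_1,\psi_2\rangle|\le|T_{12}|/|\kappa_1-\kappa_2|$, and similarly for the left eigenvectors with labels $N-1,N$. If $y_1,y_2\le2$, then $|T_{12}|>t$ requires $|\langle\mathbf u_1,\mathbf u_2\rangle|^2>4L/M$, which has probability $O(N^{-4})$. Exchangeability and a union bound give the third condition.

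Next, $p_1=\|\ell\|$, where $\ell$ is the left eigenvector in the Schur basis:

$$\ell_1=1,\qquad\ell_k=(\kappa_1-\kappa_k)^{-1}\sum_{i<k}\ell_iT_{ik}.$$

Modify this recursion by setting $\ell_k=0$ if $y_k>5$ or if the leading $(k-1)\times(k-1)$ block of $\Gamma'$ has norm above $5$. Nothing changes on $\Omega$, and now always

$$|\ell_k|^2\le\frac{25\gamma^2|\langle\mathbf f,\mathbf u_k\rangle|^2}{|\kappa_1-\kappa_k|^2}\sum_{i<k}|\ell_i|^2,$$

with a unit vector $\mathbf f$ determined by the eigenvalues and $\mathbf u_1,\dots,\mathbf u_{k-1}$. The variable $|\langle\mathbf f,\mathbf u_k\rangle|^2$ has third moment at most $6/M^3$. Integrating the $\mathbf u_k$ one at a time gives

$$\tilde{\mathbb E}[\|\ell\|^6\mid\kappa]^{1/3}\le\prod_{k>1}\big(1+C\sigma^2/|\kappa_1-\kappa_k|^2\big).$$

We combine this with $\sum_kc_{jk}^2\le\prod_{k\ne j}(1+c_{jk}^2)$, with $\sigma=o(t)$, and with exchangeability:

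$$
\tilde{\mathbb E}[d_j^3\mid\kappa]^{1/3}\le\prod_{l\ne j}\Big(1+\frac{2t^2}{|\kappa_j-\kappa_l|^2}\Big). \tag{8}
$$

Let $\eta(u)=(1+2t^2/|u|^2)^{5/4}-1\le C(t/|u|)^2+C(t/|u|)^{5/2}$. The $x$-marginal of $R_1$ has density at most $CN$, so

$$
\sup_\kappa\int\eta(u-\kappa)\min\{1,N^2|u-\kappa|^2\}\,R_1(du)\le C(Nt)^2\to0. \tag{9}
$$

Raise Eq. (8) to the power $5/4$ and expand the product of the factors $1+\eta$. Lemma 1(c) and Eq. (9) give $\tilde{\mathbb E}\sum d_j^{5/4}\le e^{o(1)}N$.

Call a pair *separated* if $|x_j-x_k|\ge|\omega|/2$. For such a pair and any $u$, at least one of $\eta(u-\kappa_j)$ and $\eta(u-\kappa_k)$ is $o(1)$. The product of the two corresponding factors is thus at most $1+2\eta(u-\kappa_j)+2\eta(u-\kappa_k)$. Hölder's inequality and the same expansion show that, for any $f\ge0$ supported on separated pairs,

$$
\tilde{\mathbb E}\sum_{j,k}f(\kappa_j,\kappa_k)\big[(d_jd_k)^{5/4}-1\big]\le o(1)\int f\,dR_2.
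$$

With Eq. (5), this proves Eq. (7) for separated pairs. The other pairs have $|\lambda_{jk}|\ge|\omega|/(2\delta)$. They occur only in the first sum, where they contribute $O_P(\delta^2N^2)=o_P(1)$. ∎

### 5.2 Resolvent bounds

Factor $\mathcal J=\mathcal T\mathcal W$. Here $\mathcal W\rho=W\rho W^\dagger$ is an $M\times M$ matrix, and $\mathcal T$ sums the $r$ diagonal blocks of such a matrix, so that $\mathcal T\mathcal T^\dagger=r$. For $\Lambda=\Lambda_*+\delta w$, define

$$
G=\gamma(\Lambda-\mathcal L_0)^{-1}=\frac\gamma\delta\sum_{j,k}\frac{P_j\otimes\bar P_k}{w-\lambda_{jk}},\qquad A=G\mathcal T,\qquad B=\mathcal WG\mathcal T. \tag{10}
$$

The subscripts "near" and "far" restrict the sum. Let $e=\mathbb 1_M/\sqrt M$, viewed as a unit vector in the space of $M\times M$ matrices.

A superoperator is a tensor with four indices. Splitting them into two nonempty groups produces a matrix, called a flattening. We write $\|\cdot\|_\flat$ for the largest operator norm of a flattening, so that $\|\cdot\|\le\|\cdot\|_\flat\le\|\cdot\|_2$.

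**Lemma 5.** *Fix $b>0$ and $0<\iota<1$, and let $\mathcal O_{b,\iota}=\{w:|w|\le b,\ |w-\lambda_{jk}|\ge\iota\text{ for all }j,k\}$. Whp, uniformly on $\mathcal O_{b,\iota}$:*

*(a) $\|A_{\rm far}\|_2^2$ and $\|B_{\rm far}\|_2^2$ equal $(\vartheta+o(1))M^2$. Both operators differ from their values at $w=0$ by $o(M)$ in $\|\cdot\|_2$.*

*(b) $\|A_{\rm far}\|_\flat,\|B_{\rm far}\|_\flat\le L^{-20}M$.*

*(c) $\|A_{\rm near}\|_2,\|B_{\rm near}\|_2\le L^{-1/4}M$. Also $B_{\rm near}=B_{\rm near}\Pi$ for an orthogonal projection $\Pi$, independent of $w$, of rank at most $L^{600}$.*

*(d) $\|Ae\|_2,\|Be\|_2\le N^{-1/6}$.*

*The same holds if any one near term is deleted from Eq. (10) and the corresponding condition is dropped from $\mathcal O_{b,\iota}$.*

*Proof.* We work on $\Omega$ and consider general sums $\mathcal G_f=\sum f_{jk}P_j\otimes\bar P_k$. We have

$$\|\mathcal W\mathcal G_f\|_2^2=\sum\bar f_{lm}f_{jk}O_{lj}\bar O_{mk},\qquad O_{lj}=p_lp_j\langle\psi_l,\Gamma\psi_j\rangle\langle\tilde\psi_j,\tilde\psi_l\rangle.$$

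The definition of $K$ gives the Bell–Steinberger relation

$$\langle\psi_l,\Gamma\psi_j\rangle=\Big(\frac{y_j+y_l}2+i\,\frac{x_j-x_l}\gamma\Big)\langle\psi_l,\psi_j\rangle.$$

Thus $O_{jj}=p_j^2y_j$ and $|O_{lj}|/(p_lp_j)\le(1+o(1))c_{jl}^2+(t/\gamma)c_{jl}$. By Eq. (6), the last term sums over $l$ to $o(1)$. Put $\hat f_{jk}=f_{jk}p_jp_k$ and apply $2|\hat f_{lm}\hat f_{jk}|\le|\hat f_{lm}|^2+|\hat f_{jk}|^2$ to the off-diagonal terms. This gives

$$
\Big|\|\mathcal W\mathcal G_f\|_2^2-\sum|f_{jk}|^2\Big|\le2\sum|f_{jk}|^2\big[(1+o(1))d_jd_k-1\big]. \tag{11}
$$

The same bound holds without $\mathcal W$.

For $f_{jk}=(w-\lambda_{jk})^{-1}$ we have $\|A\|_2=\epsilon M\|\mathcal G_f\|_2$ and $\|B\|_2=\epsilon M\|\mathcal W\mathcal G_f\|_2$. On far pairs $f_{jk}=-(1+o(1))/\lambda_{jk}$, and on all retained pairs $|f_{jk}|\le C/(1+|\lambda_{jk}|)$. Equations (7) and (11) and Lemma 3 now give (a) and the norm bounds in (c). For $\Pi$, take the projection onto the span of $\mathcal T^\dagger(\tilde\psi_j\tilde\psi_k^\dagger)$ over near pairs. There are $O_P(\Xi^2)$ of these, by Eq. (5).

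For (b), restrict $f$ to far pairs. Every flattening of the tensor $\hat f_{jk}\delta_{jl}\delta_{km}$ has norm at most $\|\hat f\|$, the operator norm of the $N\times N$ matrix $\hat f$. We obtain $\mathcal G_f$ by applying a matrix of unit eigenvectors to each index, and these matrices have norm at most $CL$ by Eq. (6). Hence both norms in (b) are at most $C\epsilon ML^4\|\hat f\|$.

We split $\hat f$ according to whether $d_jd_k\le\Xi$. By the second condition in $\Omega$, the first part has absolute row and column sums at most

$$C\,\Xi^{1/2}L(\Xi^{-1}+N\delta L)=O(L^{-99}).$$

The second part has squared Hilbert–Schmidt norm at most

$$\Xi^{-1/4}\sum|f_{jk}|^2(d_jd_k)^{5/4}=O_P(L^{-49}).$$

The norms in (b) are therefore $O_P(L^{-21}M)$.

For (d), use $\mathcal Te=\sqrt{r/N}\,\mathbb 1$ and

$$\|\mathcal G_f\mathbb 1\|_2=\Big\|\sum f_{jk}P_jP_k^\dagger\Big\|_2\le CL^2\Big(\sum|\hat f_{jk}|^2c_{jk}^2\Big)^{1/2}.$$

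Separated pairs contribute $O_P(t^2L)$ to the last sum. The others contribute at most $C\delta^2\sum_jd_j^2=O_P(\delta^2N^{8/5})$. By Eq. (4), $\|Ae\|_2=O_P(L^2N^{-1/5})$. Finally, $\|Be\|_2\le5\|Ae\|_2$. ∎

## 6 Theoretical analysis III. The recycling term

Replacing $W$ by $UW$, with $U$ an independent Haar unitary of size $M$, changes neither $K$ nor the law of $(H,W)$. We may therefore take

$$\mathcal L=\mathcal L_0+\gamma\mathcal T\mathcal U\mathcal W,\qquad\mathcal U=U\otimes\bar U,$$

condition on $(H,W)$ satisfying Lemma 5, and average over $U$ only. Then

$$
\det(\Lambda-\mathcal L)=\det(\Lambda-\mathcal L_0)\det(1-\mathcal UB). \tag{12}
$$

Since $\mathcal Ue=e$, we can write $\mathcal U=X+ee^\dagger$, where $X=\mathcal UQ=Q\mathcal U$ and $Q=1-ee^\dagger$. We first estimate products involving $X$, and then prove the three theorems in order.

### 6.1 Diagrammatic expansion

**Lemma 6.** *Let $n\le L^3$, and let $B_1,\dots,B_n$ be deterministic superoperators on $M\times M$ matrices with $\|B_i\|_2\le M\theta_i$. Suppose that $\|B_i\|_\flat\le L^{-19}M\theta_i$, except for at most $m$ indices. Then, for large $N$,*

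$$\mathbb E\big|\operatorname{Tr}(XB_1\cdots XB_n)\big|^2\le6\,(2n)^{4m+2}\prod_i\theta_i^2.$$

*Proof.* Replace $B_i$ by $QB_iQ$ and $X$ by $\mathcal U$. This does not increase $\|B_i\|_2$. It at most triples $\|B_i\|_\flat$, because $\|B_i-QB_iQ\|_2\le2\|B_i\|$.

Swapping the two tensor factors turns $\bar{\mathcal U}$ into $\mathcal U$. The squared modulus is thus a product of two traces of the same form, with $k=2n$ factors in all. Let $\varsigma\in S_k$ be the permutation whose two cycles describe these traces. The product is

$$\sum\prod_{i=1}^kU_{\mathsf a_i\mathsf b_i}\bar U_{\mathsf a_i'\mathsf b_i'}\,(B_i)_{\mathsf b_i\mathsf b_i',\ \mathsf a_{\varsigma(i)}\mathsf a'_{\varsigma(i)}}.$$

The Weingarten formula [15] states that the average of the unitary factors is

$$\sum_{\alpha,\beta\in S_k}{\rm Wg}(\alpha^{-1}\beta)\prod_i\delta_{\mathsf a_i\mathsf a'_{\alpha(i)}}\delta_{\mathsf b_i\mathsf b'_{\beta(i)}}.$$

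Here ${\rm Wg}=\prod_{i=1}^k(M+J_i)^{-1}$ in the group algebra, where $J_i=\sum_{j<i}(j\,i)$ [16]. Let $|\varpi|$ be the least number of transpositions with product $\varpi$. Expanding the inverses, and using $k^4\le M$, gives

$$
\sum_\varpi M^k|{\rm Wg}(\varpi)|\,k^{2|\varpi|}\le\prod_{i<k}(1-ik^2/M)^{-1}\le2. \tag{13}
$$

*The size of a diagram.* Each $(\alpha,\beta)$ contracts the tensors along a graph in which vertex $i$ is joined to $\beta(i)$ and to $\varsigma^{-1}\alpha\varsigma(i)$. A diagram with a loop vanishes, since $B_ie=0$ and $e^\dagger B_i=0$.

For a loopless diagram, order the vertices and contract them one at a time. Each acts as a linear map from the edges joining it to earlier vertices to those joining it to later ones, tensored with an identity. Its norm is at most $\|B_i\|_2$, and at most $\|B_i\|_\flat$ if both sets of edges are nonempty.

Call $i$ a *defect* if $\beta(i)\ne\varsigma^{-1}\alpha\varsigma(i)$. A defect has two distinct neighbors, and lies between them with probability $1/3$ in a random order. If there are $d$ defects, some order therefore gains the factor $3L^{-19}$ at least $(d-2m)_+/3$ times. Since $(3L^{-19})^{1/3}\le(2k^2)^{-1}$ for large $N$, the diagram has modulus at most

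$$M^k(2k^2)^{-(d-2m)_+}\prod_{i=1}^n\theta_i^2.$$

*The number of diagrams.* Fix $\varpi=\alpha^{-1}\beta$, which moves at most $2|\varpi|$ points. If $i$ is fixed by $\varpi$ and is not a defect, then $\alpha(\varsigma(i))=\varsigma(\alpha(i))$. So $\alpha$ is determined by the set of defects, by its value at one point of each cycle of $\varsigma$, and by its values just after defects and moved points. There are at most $k^{2d+2|\varpi|+2}$ possibilities.

The claim follows from Eq. (13) and $\sum_dk^{2d+2}(2k^2)^{-(d-2m)_+}\le3k^{4m+2}$. ∎

A matrix element is a trace with one additional rank-one factor, which we count among the exceptions. Summing over matrix elements gives, for deterministic $E_1,E_2$ and $n+1\le L^3$,

$$
\mathbb E\|E_1XB_1X\cdots B_nXE_2\|_2^2\le6(2n+2)^{4m+6}\,\frac{\|E_1\|_2^2\|E_2\|_2^2}{M^2}\prod_i\theta_i^2. \tag{14}
$$

### 6.2 Eigenvalues: proof of Theorem 1

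Fix $\theta\in(\sqrt\vartheta,1)$. In Eq. (14), each $B_{\rm far}$ is a nonexceptional factor with $\theta_i=\theta$, and each $B_{\rm near}$ is an exception with $\theta_i=L^{-1/4}$.

All estimates below are uniform on $\mathcal O_{b,\iota}$. Indeed, the products are holomorphic in $w$. By the mean value inequality, the supremum of their squared norm is at most $C$ times its integral over $\mathcal O_{b+1,\iota/2}$, where Lemma 5 also applies. If $E_1$ or $E_2$ depends holomorphically on $w$, its norm stands for the supremum over this larger set.

*Far pairs.* Let $n_0=\lceil L^2\rceil$. Equation (14) bounds $\mathbb E\|(XB_{\rm far})^{n_0}\|_2^2$ by $CM^2n_0^6\theta^{2n_0}$, which is smaller than any power of $N$. So $XB_{\rm far}$ has spectral radius below one whp. Moreover,

$$Y:=(1-XB_{\rm far})^{-1}X=\big(1-(XB_{\rm far})^{n_0}\big)^{-1}\sum_{n<n_0}(XB_{\rm far})^nX.$$

The sum has norm $O_P(M)$, so we may replace $Y$ by this sum with an error smaller than any power of $N$. Applying Eq. (14) term by term gives a convergent series, since $\theta<1$. Thus, for each fixed $m\ge0$,

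$$
\|E_1(YB_{\rm near})^mYE_2\|_2=O_P(L^{-m/4})\,\frac{\|E_1\|_2\|E_2\|_2}M. \tag{15}
$$

*Near pairs.* We have

$$1-XB=(1-XB_{\rm far})(1-YB_{\rm near}).$$

The nonzero eigenvalues of $YB_{\rm near}$ are those of $Z=\Pi YB_{\rm near}$. Equation (15), with $E_1=\Pi$ and $E_2=B_{\rm near}$, gives $\|Z^m\|_2=O_P(L^{300-m/4})$. Fix $m=1300$. Then $\|Z^m\|\le1/2$ whp, so $YB_{\rm near}$ also has spectral radius below one.

Let $\hat Y=(1-XB)^{-1}X=\sum_{n\ge0}(YB_{\rm near})^nY$. We claim that

$$
\|E_1(\hat Y-Y)E_2\|_2=o_P(1)\,\frac{\|E_1\|_2\|E_2\|_2}M. \tag{16}
$$

The terms $1\le n\le m$ are covered by Eq. (15). For $n>m$, write $n-1=mi+j$ with $m\le j<2m$. The corresponding term is

$$(E_1YB_{\rm near})\;Z^{mi}\;\big(\Pi(YB_{\rm near})^jYE_2\big).$$

The three factors have norms $O_P(\|E_1\|_2)$, at most $2^{-i}$, and $o_P(\|E_2\|_2/M)$. Summing over $i$ and $j$ proves Eq. (16).

*The invariant direction.* Finally,

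$$\det(1-\mathcal UB)=\Delta\,\det(1-XB),\qquad\Delta=1-e^\dagger Be-e^\dagger B\hat YBe.$$

Lemma 5(d) and Eqs. (15) and (16) give $\Delta=1+O_P(N^{-1/6})$.

We have factored $\det(1-\mathcal UB)$ into a number close to one and two determinants $\det(1-E)$ in which $E$ has spectral radius below one. Each factor has a continuous logarithm on $\mathcal O_{b,\iota}$. By Eq. (12), $\mathcal L$ has no rescaled eigenvalue in that set. By the argument principle, every circle contained in it encloses equally many rescaled eigenvalues of $\mathcal L$ and of $\mathcal L_0$.

By Lemma 3, the $\lambda_{jk}$ in a fixed disk are $3\iota$ apart with probability arbitrarily close to one, if $\iota$ is small. On that event, the rescaled eigenvalues of $\mathcal L$ are matched to them one to one, within distance $\iota$. Since $b$ and $\iota$ are arbitrary, Theorem 1 follows. So do the simplicity and the first limit in Theorem 2. ∎

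### 6.3 Eigenoperators: proof of Theorem 2

The number of $\lambda_{jk}$ in a fixed disk is tight, so it suffices to treat one pair $(j,k)$. Delete its term from $G$, $A$, and $B$. The estimates of Section 6.2 then hold throughout $|w-\lambda_{jk}|\le\iota$, and in particular at the matched eigenvalue.

Put

$$\rho_*=\psi_j\psi_k^\dagger,\qquad\tilde\rho_*=p_jp_k\tilde\psi_j\tilde\psi_k^\dagger,\qquad v=\mathcal W\rho_*,\qquad\tilde v=\mathcal T^\dagger\tilde\rho_*.$$

Then $\langle\tilde\rho_*,\rho_*\rangle=1$ and $\|v\|_2^2=y_jy_k\to1$. Equation (7) gives $p_jp_k\to1$, so $\|\tilde v\|_2^2\to r$. Also $e^\dagger v=O(M^{-1/2})$ since $v$ has rank one, and $e^\dagger\tilde v=O(t/\sqrt N)=o(1/M)$ since the pair is separated.

Applying the reduced resolvent to the eigenvalue equation gives $\rho=c\rho_*+A\,\mathcal U\mathcal W\rho$. Here $c\ne0$, because $1-\mathcal UB$ is invertible. We take $c=1$ and treat the left eigenoperator in the same way. With $\mathcal V=(1-\mathcal UB)^{-1}\mathcal U$,

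$$\rho=\rho_*+A\mathcal Vv,\qquad\tilde\rho^\dagger=\tilde\rho_*^\dagger+r^{-1}\tilde v^\dagger\mathcal VB\mathcal T^\dagger.$$

The rank-one resolvent formula reads

$$\mathcal V=\hat Y+\Delta^{-1}(1+\hat YB)\,ee^\dagger(1+B\hat Y).$$

By Lemma 5(d) and Eqs. (15) and (16), its last term contributes $O_P(N^{-1/6})\cdot O_P(1)$ to $\rho$, and $o_P(1/M)\cdot O_P(M)$ to $\tilde\rho$. The same equations allow us to replace $\hat Y$ by $Y$, and the outer factors $A,B$ by their far parts. Therefore

$$
\rho=\rho_*+\sum_{n<n_0}\chi_n+o_P(1),\qquad\tilde\rho=\tilde\rho_*+\sum_{n<n_0}\tilde\chi_n+o_P(1), \tag{17}
$$

where

$$\chi_n=A_{\rm far}(XB_{\rm far})^nXv,\qquad\tilde\chi_n^\dagger=r^{-1}\tilde v^\dagger(XB_{\rm far})^{n+1}\mathcal T^\dagger.$$

By Eq. (14), the suprema over $w$ of their norms have root mean square at most $C(n+1)^3\theta^n$. We may thus take limits term by term. For fixed $n$, Lemma 5(a) and Eq. (14) also allow us to set $w=0$, so that the tensors no longer depend on $U$.

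We claim that, in probability,

$$
\langle\chi_n,\chi_{n'}\rangle\to\delta_{nn'}\vartheta^{n+1}. \tag{18}
$$

Insert the projections $Q$ as in Lemma 6. This changes $A_{\rm far}$ and $B_{\rm far}$ by $o(M)$, and $v$ by $o(1)$, in $\|\cdot\|_2$. Expand the mean of the scalar product, and the mean of its squared modulus, by the Weingarten formula.

The number $k$ of factors $\mathcal U$ is now fixed and equals the number of four-index vertices. Every diagram is $O(M^k)$, and ${\rm Wg}(\varpi)=M^{-k}(\mathbf 1_{\varpi={\rm id}}+O(1/M))$, so only $\alpha=\beta$ matters. By the contraction bound and Lemma 5(b), a diagram is $o(M^k)$ if some four-index vertex has two distinct neighbors.

Each $A_{\rm far}$ is already joined to its conjugate in the same scalar product. In a surviving diagram, the first unitaries of these two chains must therefore be paired. This joins the next two vertices, and the argument repeats along the chains. If $n\ne n'$, a four-index vertex is eventually joined to the two-index vertex $v$ and must have a second neighbor, so no diagram survives. If $n=n'$, only the ladder survives, and for each scalar product it contributes

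$$M^{-2n-2}\|A_{\rm far}\|_2^2\|B_{\rm far}\|_2^{2n}\|v\|_2^2+o(1)\to\vartheta^{n+1}.$$

Both moments thus have the required limits, which proves Eq. (18).

The same proof applies to the $\tilde\chi_n$, with $U^\dagger$ in place of $U$. The powers of $r$ cancel, since $\|B_{\rm far}\mathcal T^\dagger\|_2^2=r\|B_{\rm far}\|_2^2$.

Three kinds of cross terms remain.

- $\langle\tilde\rho_*,\chi_n\rangle=\langle\tilde\chi_n,\rho_*\rangle=0$ by biorthogonality.
- $\langle\rho_*,\chi_n\rangle$ and $\langle\tilde\rho_*,\tilde\chi_n\rangle$ are $o_P(1)$ by Eq. (14), because $\|A_{\rm far}\|$ and $\|B_{\rm far}\|$ are $o(M)$.
- $\langle\tilde\chi_n,\chi_{n'}\rangle=o_P(1)$ by Eq. (14). It is a single chain between bounded vectors, whose one exceptional factor $B_{\rm far}\mathcal T^\dagger A_{\rm far}$ has Hilbert–Schmidt norm $o(M^2)$.

Equation (17) now gives $\langle\rho_*,\rho\rangle\to1$, $\langle\tilde\rho,\rho\rangle\to1$, and

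$$\|\rho\|_2^2,\ \|\tilde\rho\|_2^2\to1+\sum_{n\ge0}\vartheta^{n+1}=\frac1{1-\vartheta}.\qquad\blacksquare$$

### 6.4 Ratio distribution: proof of Theorem 3

By the Cauchy–Schwarz inequality, $\varrho_{\rm I}(\omega)<\varrho_{\rm I}(0)=8/(3\pi^2)$ for $\omega\ne0$. So $\tau\le\tau_c$ implies $\vartheta<1$ at all admissible $(\xi,\omega)$.

Let $s=\infty$. Take a continuous function $0\le F\le1$ of the triple in the theorem, with value $F_\alpha$ at $\Lambda_\alpha$, and set

$$\Sigma_b(\xi,\omega)=\frac1{\pi b^2}\sum_{|\Lambda_\alpha-\Lambda_*|\le b\delta}F_\alpha.$$

Since $\delta^2/\sigma=N^{-2}$, we have $\int\Sigma_b\,d\xi\,d\omega=N^{-2}\sum_\alpha F_\alpha$.

Almost surely, the ratios of a Poisson process in a bounded region depend continuously on the configuration. By Theorem 1, $\Sigma_b$ converges in law to the corresponding Poisson functional. At a typical Poisson point, given the second neighbor, the first is uniform in the disk that the second determines. The ratio is thus uniform on the unit disk, as in Ref. [2]. By the ergodic theorem, the Poisson functional converges in $L^1$, as $b\to\infty$, to

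$$\bar F(\xi,\omega)=\phi(\xi)\varrho_{\rm I}(\omega)\int_{|z|<1}F(\xi,\omega,z)\,\frac{d^2z}\pi.$$

Now

$$\mathbb E\Big(\int\bar F-N^{-2}\sum_\alpha F_\alpha\Big)_+\le\int\mathbb E(\bar F-\Sigma_b)_+,$$

and the integrand is at most $\bar F$. Letting $N\to\infty$ and then $b\to\infty$ shows that the left side tends to zero. The same argument for $1-F$ gives the opposite bound.

For $s=0$, take $F$ to depend only on $z$, replace $\pi b^2$ by $2b$, and integrate only over $\omega$. Then $\int\Sigma_b\,d\omega\le N^{-2}\sum F_\alpha$, which is all the argument needs. The limiting process lies on a line, where the ratio is uniform on $[-1,1]$. ∎

## 7 Conclusions

### 7.1 Summary of results

For complex matrices and any fixed number of channels, the weakly dissipative random Liouvillian has Poisson statistics at nonzero frequencies inside the band. They are one-dimensional for $g_{\rm eff}\ll N^{-3/4}$, fill a Gaussian strip at that scale, and are two-dimensional from there up to $g_{\rm eff}^2\sqrt N\log N=\tau_c$. For larger finite $\tau$, they persist outside the curve

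$$\sqrt\pi\,\tau\,\varrho_{\rm I}(\omega)\,e^{-\xi^2/2}=1.$$

As this curve is approached from outside, the limiting weight of an eigenoperator on its no-jump mode vanishes and its limiting condition number diverges.

Up to the logarithm, this range is the regime called P in Ref. [2]. For $s=\infty$ and $\tau\le\tau_c$, Theorem 3 also proves the Gaussian law of decay rates and the frequency density $\varrho_{\rm I}$ observed there.

The relation between the Liouvillian and its steady state is then the reverse of the one proposed in Ref. [2]. Where the steady state was found to be Poissonian, the Liouvillian is Poissonian too. For $N^{-1/2}\ll g_{\rm eff}\ll N^{-1/4}(\log N)^{-1/2}$, the Liouvillian is still Poissonian, while the numerics of Refs. [2, 3] indicate a steady state with GUE statistics.

### 7.2 Open questions and future work

We have proved nothing about the eigenvalues of $\mathcal L$ where $\vartheta\ge1$. We conjecture that the curve above is a mobility edge, with Ginibre statistics inside it. The neighborhood of the real axis, real matrices ($\beta=1$), and a number of channels growing with $N$ also remain to be treated.
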